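\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Few Signs Suffice to Approximate\\ the Extremal Tails of Rademacher Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(t)$ be the supremum of $\Pr[X>t]$ over Rademacher sums $X$ of variance $1$. We show that for every $t\ge0$, sums with $\exp(O((\log\log\frac1\eps)^2))$ terms come within $\eps$ of $F(t)$. The earlier approach, through the Berry-Esseen theorem, requires $\mathrm{poly}(1/\eps)$ terms. For some $t$, at least $(\log\frac1\eps)^{2-o(1)}$ terms are necessary. We also show that a sum with a Gaussian component is not extremal at any $t>0$.

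The proof merges weights at random, and then rounds the sum to a lattice that has a point just above the threshold.
\end{abstract}

\section{Introduction}

\subsection{Background}

A Rademacher sum is a random variable $X=\sum_{i=1}^n a_ix_i$, in which the $x_i$ are independent uniform signs. We call it \emph{normalized} if $\sum a_i^2=1$. Keller and Klein~\cite{KK} settled Tomaszewski's conjecture by showing that every normalized sum satisfies $\Pr[X>1]\le1/4$. They went on to pose the problem of determining
\[
F(t)=\sup\{\Pr[X>t]: X\text{ is a normalized Rademacher sum}\}.
\]
Their theorem gives $F=1/4$ on $[1,\sqrt2)$, and negative thresholds were settled by Hollom and Portier~\cite{HP}. Much less is known beyond $\sqrt2$. Bentkus and Dzindzalieta~\cite{BD} found the largest possible ratio between $F$ and the Gaussian tail. Pinelis showed that this ratio tends to $1$ as $t\to\infty$~\cite{Pin12}, and that equal weights are not always extremal~\cite{Pin15}.

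The extremal sums in~\cite{KK,HP} have only a handful of terms. Yet those papers must deal with sums of every length, and they rule out the long ones by numerical estimates made for the thresholds at hand. One may wonder whether long sums are dispensable for a general reason. Let $F_n(t)$ be the maximum of $\Pr[X>t]$ over normalized sums with at most $n$ terms.

\begin{question}
How many signs does Tomaszewski's problem need at a general threshold? That is, what is the least integer $n=N(\eps)$ such that $F(t)-F_n(t)\le\eps$ for all $t\ge0$?
\end{question}

The closest earlier work is by De, Diakonikolas and Servedio~\cite{DDS}. To approximate $F(1)$ in time $\exp(\mathrm{poly}(1/\eps))$, they showed that $\mathrm{poly}(1/\eps)$ terms suffice at $t=1$. Their method applies at any threshold. It replaces many small weights by fewer equal ones, and its polynomial cost reflects the rate of convergence in the central limit theorem.

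For smooth objectives, a polynomial cost is unavoidable. For example, the supremum of $\E\cos X$ is $e^{-1/2}$, while the best value with $n$ terms is $\cos^n(1/\sqrt n)=e^{-1/2}-\Theta(1/n)$.

\subsection{Our results}

Tail probabilities turn out to behave very differently.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all sufficiently small $\eps>0$, with $L=\log(1/\eps)$,
\[
\frac{L^2}{C\log L}\;\le\; N(\eps)\;\le\; L^{C\log L}.
\]
\end{theorem}

In terms of $n$, the upper bound says that $F(t)-F_n(t)\le\exp(-e^{c\sqrt{\log n}})$ for all $t\ge0$ and all large $n$, where $c>0$ is absolute. The convergence is thus faster than every power of $n$.

\begin{corollary}\label{cor:alg}
A step function that is within $\eps$ of $F$ at every $t\ge0$ can be computed in time $\exp(L^{O(\log L)})=\exp(\eps^{-o(1)})$.
\end{corollary}

The limits in distribution of normalized sums are the variables $\sum_{i\ge1}a_ix_i+\sigma Z$ of variance $1$, where $Z$ is an independent standard Gaussian. Although $F$ is asymptotic to the Gaussian tail, the Gaussian term is always wasteful.

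\begin{theorem}\label{thm:gauss}
Let $t>0$, and let $X=\sum_{i\ge1}a_ix_i+\sigma Z$, where $\sum a_i^2+\sigma^2=1$ and $\sigma>0$. Then $\Pr[X>t]<F(t)$.
\end{theorem}

We do not determine the exact order of $N(\eps)$, and we do not prove that $F(t)$ is always attained by a finite sum. Both problems are discussed in Section~\ref{sec:open}.

\subsection{Our tools}

\paragraph{Trading a Gaussian for a lattice.}
One of the obstacles identified in~\cite{KK} is $X=\frac13\sum_{i=1}^9x_i$. It has an atom at the threshold $1$, and therefore $\Pr[X\ge1]=65/256$ is far above the Gaussian value. We show that this effect can be produced at almost any sum with a Gaussian term. The Gaussian is spent on rounding the other weights to a lattice, and a martingale step then places a lattice point just above the threshold. If there are $m$ other weights, the gain amounts to lowering the threshold by about $\sigma/\sqrt m$.

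\paragraph{Merging weights.}
To keep $m$ small, we add up the weights of intermediate size in random groups, with random signs. This is a balanced form of the sketch of Charikar, Chen and Farach-Colton~\cite{CCF}. On average it preserves the law of the sum exactly, and it changes the variance only at second order.

\paragraph{Removing very small weights.}
Since $F$ has jumps, even a tiny weight cannot simply be deleted. We show that all weights may nevertheless be assumed to exceed $e^{-O(L^2)}$, with no change in the threshold. The argument uses a maximal dissociated set, a device familiar from inverse Littlewood-Offord theory~\cite{TV}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} contains notation, basic lemmas and a plan of the proof. The first two tools are developed in Sections~\ref{sec:lattice} and~\ref{sec:merge}, and are applied in Section~\ref{sec:decay}. Section~\ref{sec:small} develops the third tool. The main results are deduced in Section~\ref{sec:proofs}, and Section~\ref{sec:open} lists open problems. Two routine estimates are proved in the appendix.

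\section{Preliminaries and Structure of the Proof}\label{sec:prelim}

\subsection{Notation}

\paragraph{Setting.}
Unless stated otherwise, $X=\sum_{i=1}^na_ix_i$ is normalized, and $a_1\ge\dots\ge a_n>0$. We put $a_i=0$ for $i>n$, and
\[
H_j=\sum_{i\le j}a_ix_i,\qquad s_j^2=\sum_{i>j}a_i^2 .
\]
The Euclidean norm is denoted by $|\cdot|$. The variable $Z$ is a standard Gaussian, independent of everything else, with density $\varphi$ and distribution function $\Phi$.

\paragraph{Closed tails.}
Define $G$ and $G_n$ like $F$ and $F_n$, using $\Pr[X\ge t]$ in place of $\Pr[X>t]$. Then
\begin{equation}\label{eq:FG}
F(t)=\sup_{u>t}G(u),\qquad F_n(t)=\sup_{u>t}G_n(u).
\end{equation}
For $t>0$, allowing variance at most $1$ changes none of these functions.

\paragraph{Parameters.}
We assume that $\eps$ is smaller than a suitable absolute constant, and set
\[
L=\log(1/\eps),\qquad \eta=\eps^{10}.
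\]
In Sections~\ref{sec:prelim}--\ref{sec:small} we assume $1\le t\le L$. All implied constants are absolute. An event is \emph{negligible} if its probability is $O(\eta)$. By Hoeffding's inequality, it is negligible for a Rademacher sum to exceed $L$ times its standard deviation. We make no attempt to optimize the powers of $L$.

\subsection{Three basic lemmas}

The first two lemmas compare Rademacher sums with Gaussians, with the error expressed as a shift of the threshold. They are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cramer}
Let $Y$ be a Rademacher sum of variance $s^2>0$, with all weights at most $a$ in absolute value, where $a\le s/L^5$. Then for every $u\in\R$,
\[
\Pr[sZ\ge u+L^4a]-O(\eta)\le\Pr[Y\ge u]\le\Pr[sZ\ge u-L^4a]+O(\eta).
\]
\end{lemma}

\begin{lemma}\label{lem:binom}
Let $S_M$ be a sum of $M\ge L^{10}$ independent signs, and let $K$ be an integer with $K\equiv M\pmod 2$. Then
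\[
\Pr[S_M\ge K]\ge\Pr[\sqrt M Z\ge K-0.95]-O(\eta).
\]
\end{lemma}

The third lemma says that a Gaussian absorbs a small noise.

\begin{lemma}\label{lem:noise}
Let $S>0$, and let $\xi$ be a random variable, independent of $Z$, with $\E e^{-L\xi/S}\le e^{L\beta/S}$. Then for every $u\in\R$,
\[
\Pr[SZ+\xi\ge u-\beta]\ge\Pr[SZ\ge u]-O(\eta).
\]
\end{lemma}

\begin{proof}
Replacing $\xi$ by $(\xi+\beta)/S$, we may assume $S=1$ and $\beta=0$. Let $\Psi=\Phi$ on $(-\infty,L]$, and let
\[
\Psi(y)=\Phi(L)+\varphi(L)\frac{1-e^{-L(y-L)}}{L}\qquad\text{for }y\ge L .
\]
Then $|\Psi-\Phi|=O(\eta)$. The function $\Psi'(y)e^{Ly}$ is positive and nondecreasing, so $\Psi(y)=f(e^{-Ly})$ for a convex decreasing $f$. By Jensen's inequality,
\[
\E\Psi(\xi-u)\ge f(e^{Lu}\,\E e^{-L\xi})\ge\Psi(-u).\qedhere
\]
\end{proof}

\subsection{A hard case: resonant sums}

For $b\in\R^m$, let
\[
D(b)=\dist(tb,\Z^m).
\]
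We call $X$ \emph{resonant} if $D(a)<L^{-2}$. At $t=1$, these are the sums in which one weight carries almost all of the variance. For resonant sums we cannot control the position of the lattice relative to the threshold, so we treat them directly.

\begin{lemma}\label{lem:resonant}
If $X$ is resonant, then $\Pr[X\ge t]\le G_m(t)+O(\eta)$ for some $m\le L^2+2$.
\end{lemma}

\begin{proof}
Write $ta=w+e$, where $w$ has nonnegative integer entries and $|e|<L^{-2}$. The integer $r=|w|^2$ satisfies $|r-t^2|\le1/4$, and the event $e\cdot x>1/4$ is negligible. Outside this event, $X\ge t$ implies $w\cdot x\ge r-1/2$, and hence
\[
w\cdot x\ge\sum w_i^2\ge\sum w_i .
\]
This forces $w\in\{0,1\}^n$, and $x_i=1$ on the $r$ coordinates where $w_i=1$. Thus $\Pr[X\ge t]\le2^{-r}+O(\eta)$. If $t\le\sqrt r$ we are done, since $r$ equal weights give $G_r(t)\ge2^{-r}$.

If $t>\sqrt r$, these $r$ coordinates contribute less than $t$, so the remaining ones must have a positive sum. Therefore $\Pr[X\ge t]\le2^{-r-1}+O(\eta)$. As $t\le\sqrt{r+1}$, we have $G_{r+1}(t)\ge2^{-r-1}$.
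\end{proof}

\subsection{Structure of the proof}

Let $X$ be nearly extremal and not resonant, and suppose that its small weights still affect the event $X\ge t$. We show that for $g\ge L^{50}$, multiplying the index $g$ by $L^{50}$ squares the remaining standard deviation $s_g$.

If this failed, then at some intermediate index $j$ the sum $X-H_j$ would be very close to a Gaussian. We could merge the weights between $2g$ and $j$ into $g$ new ones, and trade the Gaussian for a lattice. The result would beat $X$.

After $O(\log L)$ squarings, the remaining standard deviation is below $e^{-L^3}$. By Section~\ref{sec:small}, we may assume that no weight is so small.

\section{Trading a Gaussian for a Lattice}\label{sec:lattice}

\begin{proposition}\label{prop:lattice}
Let $U=\sum_{i=1}^mb_ix_i$ and $\sigma>0$ satisfy $|b|^2+\sigma^2=1$ and $D(b)\ge L^{-3}$. Then
\[
\Pr\Big[U+\sigma Z\ge t-\frac{\sigma}{L^{13}\sqrt m}\Big]\le G(t)+O(\eta).
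\]
\end{proposition}

The proof occupies this section. Put
\[
\theta=L^{-3},\qquad S=L^{12}\sqrt m,\qquad \delta=\sigma/S .
\]

\paragraph{Rounding step.}
Round each $b_i/\delta$ up or down to an integer, independently and without bias. Call the rounding error $r_i$, so that $\E r_i=0$ and $|r_i|<1$. Let $\tau^2=\E|r|^2\le m$ and $M=\lfloor S^2-\tau^2\rfloor\ge S^2/2$. For $k\in\Z^m$, define
\[
X_k=k\cdot x+S_M,\qquad \ell(k)=t/\delta+t\,b\cdot(k-b/\delta),
\]
where $S_M$ uses new signs. The affine function $\ell(k)$ will approximate $t\sqrt{\Var X_k}$.

All values of $X_k$ are congruent to $\sum k_i+M$ modulo $2$. Call $k$ \emph{good} if some integer $K$ of this parity satisfies
\begin{equation}\label{eq:good}
\ell(k)+0.1\le K\le\ell(k)+0.8 .
\end{equation}

\paragraph{Positioning step.}
We first find $z\in\{-1,0,1\}^m$ such that
\begin{equation}\label{eq:z}
|z|^2\le2\sqrt m\qquad\text{and}\qquad\dist(t\,b\cdot z,\Z)\ge\theta/2 .
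\end{equation}
Let $e_i\in[-\frac12,\frac12]$ be congruent to $tb_i$ modulo $1$, and order the indices so that $|e_i|$ is nonincreasing. With $q=\lceil\sqrt m\rceil$ and $E=\sum_{i\le q}|e_i|$, we have
\[
\theta^2\le\sum e_i^2\le E^2+m(E/q)^2\le2E^2 .
\]
So the shortest initial segment on which $\sum|e_i|\ge\theta/2$ has at most $q$ indices. By minimality, its sum is at most $1/2$. Taking $z_i=\mathrm{sign}(e_i)$ on this segment and $z_i=0$ elsewhere gives~\eqref{eq:z}.

A vector $k$ is good exactly when $\sum k_i+M-\ell(k)$ lies in the arc $[0.1,0.8]$ of $\R/2\Z$. Adding $z$ to $k$ rotates this point by a fixed $\zeta\in[-1,1]$ with $\dist(\zeta,\Z)\ge\theta/2$. If $|\zeta|\le0.7$, repeated rotation cannot jump over the arc. Otherwise, two rotations move the point by between $\theta$ and $0.6$, and the same is true of double rotations. Hence from any $k$ we reach a good vector within $5L^3$ additions of $z$, and also within $5L^3$ subtractions of $z$.

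Choosing between these two options with suitable probabilities, we obtain a random integer $J$ with $|J|\le5L^3$ and $\E[J\mid r]=0$, such that
\[
k=b/\delta+\rho,\qquad\text{where }\rho=r+Jz,
\]
is always good. The pair $(r,J)$ is independent of the signs.

\paragraph{Variance step.}
By Hoeffding's inequality, $|r|^2\le\tau^2+L\sqrt m$ outside a negligible event. In that case~\eqref{eq:z} gives $|\rho|^2\le\tau^2+O(L^6\sqrt m)$, and so
\[
V:=\Var X_k=|k|^2+M\le\delta^{-2}+2\,b\cdot\rho/\delta+O(L^6\sqrt m).
\]
Since $\sqrt V\le(\delta V+1/\delta)/2$ and $\delta\sqrt m\le L^{-12}$, we get
\[
t\sqrt V\le\ell(k)+O(L^{-5})\le K,
\]
with $K$ as in~\eqref{eq:good}. For each such $k$, the definition of $G$ and Lemma~\ref{lem:binom} yield
\[
G(t)\ge\Pr[X_k\ge K]\ge\Pr[k\cdot x+\sqrt MZ\ge\ell(k)-0.15]-O(\eta).
\]
Put $c=x-tb$, so that $k\cdot x-\ell(k)=(U-t)/\delta+c\cdot\rho$. Averaging over $k$,
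\begin{equation}\label{eq:avg}
\Pr\Big[\frac{U-t}{\delta}+c\cdot r+J\,c\cdot z+\sqrt MZ\ge-0.15\Big]\le G(t)+O(\eta).
\end{equation}

\paragraph{Removing $J$.}
For all but a negligible set of $x$ we have $|c\cdot z|\le2L|z|$. Condition on such an $x$ and on $r$. Then $\xi=J\,c\cdot z$ has mean zero and $|\xi|\le10L^4|z|$. By Hoeffding's lemma,
\[
\E e^{-L\xi/\sqrt M}\le e^{L\beta/\sqrt M},\qquad\text{with }\beta=100L^9\sqrt{m/M}\le0.05 .
\]
Lemma~\ref{lem:noise} now turns~\eqref{eq:avg} into
\begin{equation}\label{eq:avg2}
\Pr\Big[\frac{U-t}{\delta}+c\cdot r+\sqrt MZ\ge-0.1\Big]\le G(t)+O(\eta).
\end{equation}

\paragraph{Removing $r$.}
Fix $x$. We use Skorokhod's embedding: for $i=1,\dots,m$ in turn, run a Brownian motion $B$ until its increment reaches a possible value of $c_ir_i$. This represents $c\cdot r$ as $B(T)$, with $T=\sum c_i^2T_i$. The $T_i$ are independent exit times from intervals of length at most $1$. They have uniformly exponential tails, and $\E T_i=\E r_i^2$.

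We have $|\E T-\tau^2|\le\sum|c_i^2-1|\le2t\sqrt m+t^2$. Since $|c_i|\le2L$, Bernstein's inequality gives $|T-\E T|\le L^4\sqrt m$ outside a negligible event. In that case $T<S^2$, and
\[
\big|\sqrt{S^2-T}-\sqrt M\big|=O(L^{-8}).
\]
By the strong Markov property, with $T'=\min(T,S^2)$, the variable $B(T')+\sqrt{S^2-T'}\,Z$ is a centered Gaussian of variance $S^2$. The event $|Z|>L$ is negligible. So outside a negligible event, this Gaussian is within $0.05$ of $c\cdot r+\sqrt MZ$.

Thus~\eqref{eq:avg2} gives $\Pr[U+\sigma Z\ge t-0.05\,\delta]\le G(t)+O(\eta)$, which proves Proposition~\ref{prop:lattice}.\qed

\section{Merging Weights}\label{sec:merge}

In the next proposition the gain depends on $g$, although the number $j$ of weights that precede the nearly Gaussian part may be far larger.

\begin{proposition}\label{prop:merge}
Suppose that $X$ is not resonant. Let $g\ge L^{50}$ and $j\ge2g$ be integers such that
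\begin{equation}\label{eq:crowded}
s_j\ge\frac{s_g^2}{L}\qquad\text{and}\qquad 0<a_{j+1}\le\frac{s_j}{L^{19}\sqrt g}.
\end{equation}
Then
\[
\Pr[X\ge t-\gamma]\le G(t)+O(\eta),\qquad\text{where }\gamma=\frac{s_j}{L^{14}\sqrt g}.
\]
\end{proposition}

\paragraph{Gaussian approximation step.}
Let $j'$ be the least index with $s_{j'}\le s_j/2$. Write $s=s_{j'}$, $W=H_{j'}$ and $R=s_g$. By~\eqref{eq:crowded} we have $s\ge s_j/3$. Lemma~\ref{lem:cramer}, applied to $X-W$, shows that it suffices to prove
\begin{equation}\label{eq:goal}
\Pr[W+sZ\ge t-2\gamma]\le G(t)+O(\eta).
\end{equation}

\paragraph{Merging step.}
Cut the indices in $(2g,j']$ into consecutive blocks of length $g$, padding the last block with zero weights. Map each block onto $\{1,\dots,g\}$ by an independent uniform bijection, and call the resulting map $\kappa$. Choose independent uniform signs $y_i$, and put
\[
b_k=\sum_{\kappa(i)=k}a_iy_i,\qquad v_k=\sum_{\kappa(i)=k}a_i^2,\qquad \Delta=\sum_{k=1}^g(b_k^2-v_k).
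\]
Given $(\kappa,y)$, the variable
\[
U=H_{2g}+\sum_{k=1}^gb_kx'_k,
\]
with new signs $x_k'$, is a Rademacher sum with $3g$ terms, and $\Var(U+sZ)=1+\Delta$.

Each $a_i^2$ in a block is at most the average of the $g$ squared weights that precede the block. Hence $v_k\le R^2/g$. Writing $\beta=R^2/\sqrt g$, we get $\E[\Delta^2\mid\kappa]\le2\sum v_k^2\le2\beta^2$.

A polynomial $P$ of degree $2$ in independent signs satisfies $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$, by hypercontractivity~\cite[Chapter~9]{OD}. Therefore
\begin{equation}\label{eq:moments}
\|\Delta\|_p\le2p\beta\qquad\text{for all }p\ge1 .
\end{equation}

\paragraph{Lattice step.}
By~\eqref{eq:moments} with $p=10L$, the event $|\Delta|>L^2\beta$ is negligible. Note that $L^2\beta\le L^{-23}$. The probability that some $|b_k|$ exceeds $1/(2t)$ is at most $2g\,e^{-g/(8L^2)}$, which is also $O(\eta)$. Outside these two events, the weight vector $w$ of $U$ satisfies
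\[
D(w)^2=\sum_{i\le2g}\dist(ta_i,\Z)^2+t^2(s_{2g}^2-s^2+\Delta)
\ge\tfrac34D(a)^2-t^2|\Delta|\ge\tfrac12L^{-4}.
\]
Here we used $s\le s_{2g}/2$. Dividing $w$ by $\sqrt{1+\Delta}$ changes $D(w)$ by at most $t|\Delta|$. So Proposition~\ref{prop:lattice} applies to $(U+sZ)/\sqrt{1+\Delta}$.

We have $\sqrt{1+\Delta}\le1+\Delta/2$ and $s/(L^{13}\sqrt{3g})\ge3\gamma$. Averaging over $(\kappa,y)$, we obtain
\begin{equation}\label{eq:merged}
\Pr[U+sZ-t\Delta/2\ge t-3\gamma]\le G(t)+O(\eta).
\end{equation}

\paragraph{Removing $\Delta$.}
The term $t\Delta/2$ can be much larger than $\gamma$. However, once we fix the signs of the original sum, it is almost centered.

For $2g<i\le j'$, set $x_i=y_ix'_{\kappa(i)}$. These are independent uniform signs, and they are independent of $\kappa$. In terms of them,
\[
U=W,\qquad \Delta=\sum_{i\ne i',\ \kappa(i)=\kappa(i')}a_ia_{i'}x_ix_{i'} .
\]
Two indices have the same image under $\kappa$ with probability $1/g$ if they lie in different blocks, and with probability $0$ otherwise. Thus, for all but a negligible set of $x$,
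\begin{equation}\label{eq:drift}
\E[\Delta\mid x]\le\frac1g\Big(\sum_{2g<i\le j'}a_ix_i\Big)^2\le\frac{L^2R^2}{g}.
\end{equation}

Put $\lambda=Lt/(2s)$. By~\eqref{eq:crowded}, $\lambda R^2\le2L^3$, and so $\lambda\beta\le2L^3/\sqrt g$. Let $p=10L$ and $Q=(\lambda\Delta)^2e^{\lambda|\Delta|}$. Expanding the exponential and using~\eqref{eq:moments},
\[
\E e^{2p\lambda|\Delta|}\le\sum_{l\ge0}(4ep\lambda\beta)^l\le2 .
\]
The Cauchy-Schwarz inequality then gives
\[
\|Q\|_p\le2(8p\lambda\beta)^2=O(L^8/g).
\]
Conditional expectation does not increase the $p$-norm. So by Markov's inequality, $\E[Q\mid x]=O(L^8/g)$ outside a set of $x$ of measure $e^{-p}=\eta$.

Combine this with~\eqref{eq:drift} and the inequality $e^u\le1+u+u^2e^{|u|}$. For all but a negligible set of $x$, we get
\[
\E[e^{\lambda\Delta}\mid x]\le1+O(L^8/g)\le e^{L\gamma/s},
\]
because $L\gamma/s\ge L^{-13}/\sqrt g$ and $\sqrt g\ge L^{25}$. Now apply Lemma~\ref{lem:noise} conditionally on $x$, with $\xi=-t\Delta/2$. It turns~\eqref{eq:merged} into~\eqref{eq:goal}, and Proposition~\ref{prop:merge} follows.\qed

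\section{The Weights of a Nearly Extremal Sum}\label{sec:decay}

For $s_j>0$, we measure the influence of the terms after the $j$th by
\[
\omega_j=\E\exp\Big(-\frac{(H_j-t)^2}{2s_j^2}\Big).
\]
Applying Hoeffding's inequality conditionally on $H_j$ gives
\begin{equation}\label{eq:omega}
\Pr[X\ge t]\le\Pr[H_j\ge t]+\omega_j .
\end{equation}

\begin{proposition}\label{prop:decay}
Suppose that $X$ is not resonant and that $\Pr[X\ge t]\ge G(t)-\eps^2$. Then for some $j\le L^{O(\log L)}$, either $s_j<e^{-L^3}$ or $\omega_j\le\eps$.
\end{proposition}

\begin{proof}
Let $g_k=\lceil L\rceil^{50k}$ and $K=\lceil5\log L\rceil+2$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
s_j\ge e^{-L^3}\quad\text{and}\quad\omega_j>\eps\qquad\text{for all }j\le g_K .
\end{equation}

We claim that no pair $g,j$ with $g\ge L^{50}$ and $2g\le j\le g_K$ satisfies~\eqref{eq:crowded}. For such a pair, Proposition~\ref{prop:merge} would give
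\[
\Pr[t-\gamma\le X<t]\le\eps^2+O(\eta).
\]
On the other hand, $L^4a_{j+1}\le\gamma/3$, so Lemma~\ref{lem:cramer} gives
\[
\Pr[t-\gamma\le X<t]\ge\Pr[t-2\gamma/3\le H_j+s_jZ<t-\gamma/3]-O(\eta).
\]
When $|H_j-t|\le Ls_j$, the conditional density of $H_j+s_jZ$ varies by a bounded factor on $[t-\gamma,t]$. The other values of $H_j$ contribute $O(\eta)$ to $\omega_j$. So the right hand side is at least $c\,\omega_j\gamma/s_j-O(\eta)$, for an absolute $c>0$. Since $\omega_j>\eps$ and $\gamma/s_j\ge L^{-14}g_K^{-1/2}\ge\eps^{1/2}$, the two estimates are incompatible. This proves the claim.

Next we show that
\begin{equation}\label{eq:square}
s_{g_{k+1}}\le s_{g_k}^2/L\qquad\text{for }1\le k<K .
\end{equation}
If this fails, every $j\in[2g_k,g_{k+1})$ satisfies the first condition of~\eqref{eq:crowded} with $g=g_k$. By the claim it violates the second, so
\[
s_{j+1}^2\le\Big(1-\frac1{L^{38}g_k}\Big)s_j^2 .
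\]
There are at least $L^{50}g_k/2$ such indices. Hence $s_{g_{k+1}}^2\le e^{-L^{12}/2}$, contrary to~\eqref{eq:contra}.

Finally, \eqref{eq:square} gives $s_{g_2}\le1/e$, and then $s_{g_K}\le\exp(-2^{K-2})<e^{-L^3}$. This contradicts~\eqref{eq:contra}.
\end{proof}

\section{Removing Very Small Weights}\label{sec:small}

We begin with a crude bound on the number of terms, in the spirit of~\cite{DDS}.

\begin{lemma}\label{lem:crude}
For some $n\le\eps^{-20}$ we have $G_n(t)\ge G(t)-O(\eps^3)$.
\end{lemma}

\begin{proof}
Let $\alpha=\eps^3$ and $j=\lceil\alpha^{-6}\rceil$, and consider any normalized $X$ with more than $j$ terms.

If $a_{j+1}\le\alpha s_j$, replace $X-H_j$ by a sum of $\lceil\alpha^{-2}\rceil$ equal weights with the same variance. By the Berry-Esseen theorem, $\Pr[X\ge t]$ changes by $O(\alpha)$.

Otherwise $s_j\le a_j/\alpha$, and Chebyshev's inequality gives $\Pr[X-H_j>a_j/\alpha^2]\le\alpha^2$. By the theorem of Erd\H{o}s~\cite{Erd}, $H_j$ lies in any half-open interval of length $2a_j$ with probability at most $j^{-1/2}$. Thus $\Pr[t-a_j/\alpha^2\le H_j<t]=O(\alpha)$, and replacing $X$ by $H_j$ loses $O(\alpha)$.
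\end{proof}

\begin{lemma}\label{lem:small}
Let $X$ have $n\le\eps^{-20}$ terms. There is a normalized sum $X'$, all of whose nonzero weights are at least $e^{-O(L^2)}$ in absolute value, such that
\[
\Pr[X'\ge t]\ge\Pr[X\ge t]-\eps^3 .
\]
\end{lemma}

\begin{proof}
We may assume $\Pr[X\ge t]>\eps^3$. Put $w=a/t$, so that $1/L\le|w|\le1$. Let $u\ge0$ be minimal with $\Pr[1\le w\cdot x\le1+u]\ge\eps^3$, and let
\[
A=\{x\in\{-1,1\}^n: w\cdot x\ge1+u\}.
\]
Then $A$ has measure at least $\Pr[X\ge t]-\eps^3$.

Call $w'\in\R^n$ \emph{feasible} if $w'\cdot x\ge1$ for all $x\in A$. It suffices to find a feasible $w'$ of one of the following two kinds.
\begin{enumerate}
\item[(a)] $|w'|\le|w|$, and the nonzero entries of $w'$ are at least $e^{-O(L^2)}$ in absolute value.
\item[(b)] $|w'|\le(1-\nu)|w|$ for some $\nu\ge e^{-O(L^2)}$.
\end{enumerate}
In case (a), take $X'=w'\cdot x/|w'|$. Case (b) reduces to (a) by deleting the entries of absolute value below $\nu/n$ and dividing by $1-\nu$.

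Let $P=e^{C_0L^2}$, where $C_0$ is a large absolute constant. The vector $\bar w=w/(1+u)$ is feasible, and it satisfies (b) if $u>P^{-6}$. So assume $u\le P^{-6}$. The implied constants in the next two paragraphs do not depend on $C_0$.

\paragraph{A subspace of small dimension.}
Let $I$ be a maximal set of indices for which the $2^{|I|}$ sums $\sum_{i\in I}\pm w_i$ are pairwise more than $u$ apart. Conditioning on the other signs, we see that $2^{-|I|}\ge\eps^3$. Hence $d:=|I|\le5L$.

By maximality, every $w_i$ is within $u$ of a combination of $(w_k)_{k\in I}$ with coefficients in $\{-1,0,1\}$. Thus
\[
\bar w=\Gamma h+e,\qquad \Gamma\in\{-1,0,1\}^{n\times d},\quad h\in\R^d,\quad |e_i|\le u,
\]
where the rows of $\Gamma$ indexed by $I$ form an identity matrix.

Let $w^0$ be the shortest feasible vector in the column space of $\Gamma$. Since $\Gamma h/(1-nu)$ is feasible,
\begin{equation}\label{eq:w0}
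|w^0|^2\le|w|^2+O(nu).
\end{equation}
Within that space, $w^0$ is the shortest solution of at most $d$ independent equations of the form $w^0\cdot x=1$. The Lagrange equations for this problem are a nonsingular linear system of size at most $2d$, with integer coefficients bounded by $n$. So $qw^0\in\Z^n$ for a positive integer $q\le(2dn)^{2d}=e^{O(L^2)}$. If $|w^0|\le|w|$, then $w^0$ satisfies (a).

\paragraph{A direction of improvement.}
Suppose now that $|w^0|>|w|$. Then $u>0$, since otherwise $w=\Gamma h$. Let $T=\{x\in A:w^0\cdot x=1\}$. The vector $v=(\bar w-w^0)/u$ satisfies
\begin{equation}\label{eq:lp}
v\cdot x\ge0\quad\text{for all }x\in T,\qquad\text{and}\qquad qw^0\cdot v\le-\frac{q}{2L^2}.
\end{equation}
The last inequality holds because
\[
w^0\cdot(\bar w-w^0)\le|w^0|(|\bar w|-|w|)\le-|w|^2u/2 .
\]

The vector $v$ has the form $\Gamma h'+e/u$. Regard~\eqref{eq:lp} as a system of inequalities in $h'\in\R^d$. Its coefficients are integers. They are bounded by $n$, except in the last inequality, where they are bounded by $e^{O(L^2)}$. The constant terms are also bounded by $e^{O(L^2)}$. A minimal face of the solution set is an affine subspace, defined by equality in some of the inequalities. Cramer's rule gives a point of this face with $|h'|\le e^{O(L^2)}$.

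\paragraph{Conclusion.}
If $C_0$ is large enough, there is therefore a vector $v$ that satisfies~\eqref{eq:lp} and $|v|\le P$. We may also assume $P\ge\max(q\sqrt n,2L^2)$, and that the error term in~\eqref{eq:w0} is at most $P^{-5}$.

Put $w'=w^0+P^{-3}v$. For $x\in A\setminus T$ we have $w^0\cdot x\ge1+1/q$, so $w'$ is feasible. Moreover,
\[
|w'|^2\le|w^0|^2-P^{-3}/L^2+P^{-4}\le|w|^2+P^{-5}-P^{-4}.
\]
Hence $w'$ satisfies (b).
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{The upper bound in Theorem~\ref{thm:main}}

By~\eqref{eq:FG}, it suffices to show that $G_n(t)\ge G(t)-2\eps$ for all $t>0$, with $n=L^{O(\log L)}$. For $t\le1$ we have $G(t)=G_1(t)=1/2$. For $t>L$, Hoeffding's inequality gives $G(t)\le\eps$. So let $1\le t\le L$.

Lemmas~\ref{lem:crude} and~\ref{lem:small} provide a normalized $X$, all of whose nonzero weights are at least $e^{-L^3}$, with $\Pr[X\ge t]\ge G(t)-\eps^2$. If $X$ is resonant, Lemma~\ref{lem:resonant} finishes the proof.

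Otherwise, let $j$ be given by Proposition~\ref{prop:decay}. If $s_j<e^{-L^3}$, then $X$ has at most $j$ terms. If $\omega_j\le\eps$, then~\eqref{eq:omega} gives $\Pr[H_j\ge t]\ge G(t)-2\eps$. In both cases $G_j(t)\ge G(t)-2\eps$.\qed

\subsection{The lower bound in Theorem~\ref{thm:main}}

The function $y\mapsto\log\cosh\sqrt y$ is concave, so a normalized sum with at most $n$ terms satisfies $\E e^{\lambda X}\le\cosh^n(\lambda/\sqrt n)$. The Legendre transform of $\log\cosh$ is at least $y^2/2+y^4/12$. Chernoff's bound therefore gives
\[
F_n(t)\le\exp\Big(-\frac{t^2}2-\frac{t^4}{12n}\Big).
\]
By the central limit theorem, $F(t)\ge1-\Phi(t)\ge e^{-t^2/2}/(4t)$ for large $t$. Choose $t$ so that the last expression equals $2\eps$, which gives $t^2\sim2L$. If $n<t^4/(12\log(8t))$, then $F_n(t)<\eps$, and so $F(t)-F_n(t)>\eps$.\qed

\subsection{Proof of Corollary~\ref{cor:alg}}

We compute $F_n$ exactly, for $n=L^{O(\log L)}$, by a search over halfspaces as in~\cite{DDS}. For $t\ge0$, $F_n(t)$ is the largest measure of a halfspace $A\subseteq\{-1,1\}^n$ whose convex hull is at distance more than $t$ from the origin.

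Every halfspace has a representation with integer coefficients of size $n^{O(n)}$~\cite{Mur}. So all halfspaces can be listed in time $\exp(O(n^2\log n))$. For each of them, the squared distance is the value of a convex quadratic program of size $2^{O(n)}$, which can be solved exactly in time polynomial in its size~\cite{KTK}.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

For $t<1$ we have $\Pr[X>t]<1/2=F(t)$. Let $t\ge1$, and suppose that $\Pr[X>t]\ge F(t)$. Fix $\eps$ sufficiently small in terms of $t$ and $\sigma$. There is $t'\in(t,t+1)$ with
\[
\Pr[X\ge t']>F(t)-\eps^2\ge G(t')-\eps^2 .
\]
Keep the first $m$ terms of $X$, and replace everything else by $m$ equal weights of the same total variance. The resulting sum $X^{(m)}$ converges in distribution to $X$, which has a density. So for large $m$, it also satisfies $\Pr[X^{(m)}\ge t']>G(t')-\eps^2$.

The equal weights tend to zero and carry variance at least $\sigma^2$. Hence $X^{(m)}$ is not resonant at the threshold $t'$, and it satisfies $s_j^2\ge\sigma^2/2$ for all $j\le m/2$. Since $\Pr[|H_j|\le2]\ge3/4$, for these $j$ we also have
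\[
\omega_j\ge\tfrac34\exp(-(t+3)^2/\sigma^2)>\eps .
\]
For large $m$, this contradicts Proposition~\ref{prop:decay}.\qed

\section{Open Problems}\label{sec:open}

\paragraph{The order of $N(\eps)$.}
Our argument loses a power of $L$ in each of its $O(\log L)$ rounds. We expect that $N(\eps)=L^{O(1)}$, which would make the algorithm of Corollary~\ref{cor:alg} quasi-polynomial.

\paragraph{Finite extremizers.}
Theorem~\ref{thm:gauss} excludes a Gaussian component. Our method does not exclude an infinite extremal series whose weights decay geometrically.

\begin{conjecture}
On every bounded interval of thresholds, $F=F_n$ for some $n$.
\end{conjecture}

If so, $F$ is a step function with dyadic rational values, and each instance of Tomaszewski's problem reduces to a finite one.

\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app}

We use two elementary facts. First, $1-\Phi(|z|)\le2\varphi(z)$. Second, if $|z|\le L$ and $|h|\le1/L$, then
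\begin{equation}\label{eq:shift}
|\Phi(z+h)-\Phi(z)|\ge e^{-2}|h|\varphi(z).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
We use Cram\'er's theorem for bounded summands (see, e.g.,~\cite{CFS}). If $W$ has variance $1$ and is a sum of independent centered variables, each at most $\alpha$ in absolute value, then
\[
\frac{\Pr[W\ge z]}{1-\Phi(z)}=1+O\big((1+z^3)\alpha\big)\qquad\text{for }0\le z\le\alpha^{-1/3}.
\]
Put $z=u/s$. For $|z|\le L$, this theorem and the symmetry of $Y$ give
\[
\big|\Pr[Y\ge u]-(1-\Phi(z))\big|=O(L^3a/s)\,\varphi(z).
\]
By~\eqref{eq:shift}, this is smaller than the effect of shifting $z$ by $L^4a/s$. For $|z|>L$, the three probabilities in the lemma are all within $O(\eta)$ of $0$, or all within $O(\eta)$ of $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binom}]
Put $z=(K-1)/\sqrt M$. As above, we may assume $|z|\le L$. For $k\equiv M\pmod2$ with $|k|\le2L\sqrt M$, Stirling's formula gives
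\[
\Pr[S_M=k]=\big(1+O(L^4/M)\big)\Pr\big[|\sqrt MZ-k|\le1\big].
\]
Sum over $k\ge K$ if $K\ge1$, and over $k\le K-2$ otherwise. The range $|k|>2L\sqrt M$ is negligible, so
\[
\Pr[S_M\ge K]=1-\Phi(z)+O(L^4/M)\,\varphi(z)+O(\eta).
\]
Since $M\ge L^{10}$, \eqref{eq:shift} shows that the first error term is smaller than the effect of shifting $z$ by $0.05/\sqrt M$.
\end{proof}

\end{document}
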